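# The Exact Asymptotic Suboptimality of the Knowledge-Gradient Policy for Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

## A. Convergence rate results

Frazier et al. (2009, Theorem 4) prove that, in ranking and selection with a correlated normal prior, the value lost by using the knowledge-gradient (KG) policy in place of an optimal policy tends to 0 as the number $N$ of measurements grows. That theorem gives no rate, and the finite-horizon bound in their Theorem 5 does not decrease with $N$. We determine the asymptotic size of this gap for every nonsingular prior on three or more alternatives with noisy measurements. First, the gap equals $K_2N^{-3/2}\log N+O(N^{-3/2})$ for an explicit constant $K_2>0$ (Theorem 1). Second, the logarithm is avoidable, since an explicit stationary policy has gap $O(N^{-3/2})$ (Theorem 2). Third, KG needs an explicit multiple of $\sqrt N\log N$ extra measurements to match an optimal policy (Corollary A.10). Section A.1 states the theorems, Sections A.2–A.4 develop the estimates, and Section A.5 combines them.

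The KG policy for independent priors is due to Gupta and Miescke (1996) and was analyzed by Frazier et al. (2008). Bect et al. (2019) extend its consistency to Gaussian processes, again without a rate. For independent beliefs and fixed true values, Ryzhov (2016) finds its limiting sampling proportions, and Li and Gao (2022) bound its allocation and error. These fixed-value results do not determine the Bayesian gap, which comes from true values that approach a tie as $N$ grows. Wang and Powell (2018) obtain finite-time guarantees under a submodularity assumption.

For other policies, the closest work is Komiyama et al. (2021). Building on Lai (1987), they show for Bernoulli measurements that near ties between the best two alternatives produce an optimal opportunity cost of order $1/N$, and they bound its constant within a factor of 4.8. Kato (2025) also studies the leading constant, using a two-stage design. We borrow the idea of integrating over near ties. The term of order $1/N$ cancels in the gap, however, and our subject is the next term.

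### A.1. Model and main results

There are $M\ge3$ alternatives with values $\theta\sim\mathcal N(\mu^0,\Sigma^0)$. We assume that $\Sigma^0$ is positive definite and write $p$ for the density of $\theta$. At time $n=0,1,\dots$ a policy uses the history $\mathcal F^n$ to choose an alternative $x^n$ to measure. The $k$th measurement of $x$ returns $\theta_x+\sigma_x\varepsilon_{x,k}$. Here $\lambda_x=\sigma_x^2>0$ is known, and the $\varepsilon_{x,k}$ are standard normal, independent of one another and of $\theta$. The posterior is $\mathcal N(\mu^n,\Sigma^n)$. With $s=(\mu^0,\Sigma^0)$, put
$$V^{\pi,0}(s;N)=\mathbb E^\pi\big[\max_x\mu^N_x\big],\qquad V^0(s;N)=\sup_\pi V^{\pi,0}(s;N),\qquad U(s)=\mathbb E\big[\max_x\theta_x\big].$$

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. In state $(\mu,\Sigma)$, define
$$\tilde\sigma(\Sigma,x)=\frac{\Sigma e_x}{\sqrt{\lambda_x+\Sigma_{xx}}},\qquad \Psi(u)=\mathbb E\big[\max_y(\mu_y+u_yZ)\big]-\max_y\mu_y,\qquad \Delta_x=\Big|\mu_x-\max_{y\ne x}\mu_y\Big|.$$
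The KG policy measures a maximizer of $\Psi(\tilde\sigma(\Sigma,x))$, with any fixed tie-breaking rule. We call the alternatives with the two largest posterior means the *leader* and the *runner-up*, resolving ties by smallest index. Both minimize $\Delta_x$.

Our constants depend on the prior density at ties. Let
$$\Theta_{ij}=\{\eta\in\mathbb R^M:\eta_i=\eta_j>\eta_k\text{ for all }k\ne i,j\},\qquad p_{ij}=\int_{\Theta_{ij}}p(\eta)\,d\eta,$$
where $d\eta$ is Lebesgue measure in the coordinates $(\eta_l)_{l\ne j}$. Likewise, let $p_{ijk}$ be the integral of $p$ over $\{\eta_i=\eta_j=\eta_k>\eta_l\text{ for all other }l\}$, in the coordinates $(\eta_l)_{l\ne j,k}$. Define the positive constants
$$K_1=\frac12\sum_{i<j}(\sigma_i+\sigma_j)^2p_{ij},\qquad K_2=\frac{b_0}{4}\sum_{i<j}\sum_{k\ne i,j}(\sigma_i+\sigma_j)^2\sigma_k\,p_{ijk},\qquad b_0=\sqrt{\frac\pi2}\,\log2 .$$

**Theorem 1.** *As $N\to\infty$, we have $U(s)-V^0(s;N)=K_1/N+O(N^{-3/2})$ and*
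$$V^0(s;N)-V^{KG,0}(s;N)=K_2\,\frac{\log N}{N^{3/2}}+O(N^{-3/2}).$$

Let $\pi^\circ$ be the stationary policy that measures a minimizer of $(\sigma_x/\Sigma_{xx})^{3/4}\Delta_x$. It resolves ties by smallest $\sigma_x/\Sigma_{xx}$, and then by smallest index.

**Theorem 2.** *As $N\to\infty$, we have $V^0(s;N)-V^{\pi^\circ,0}(s;N)=O(N^{-3/2})$.*

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They and the constants in $O(\cdot)$ depend only on $s$ and $\lambda$, unless we say otherwise. For vectors, $|\cdot|$ is the maximum norm. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when the true values are fixed. If $J$ is the leader at time $N$ and $\mathcal L=\max_x\theta_x-\theta_J$, the tower property gives
$$R^\pi(N):=U(s)-V^{\pi,0}(s;N)=\int \mathbb E_\theta[\mathcal L]\,p(\theta)\,d\theta .$$

### A.2. Effects of a measurement

This section shows that correlation affects KG decisions no more than a bounded change in the measurement counts would. Let $n_x$ be the number of measurements of $x$ made so far, and put
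$$m_x=n_x+1,\qquad \tau_x=m_x/\sigma_x .$$
For $\eta\in\mathbb R^M$, let $\xi_x(\eta)$ be the sum of $(\hat y-\eta_x)/\sigma_x$ over the observed values $\hat y$ of those measurements. Put
$$Y(\eta)=1+|\eta|+\max_y|\xi_y(\eta)|/m_y .$$
A superscript gives the time when needed.

Proposition A.1 compares the posterior with one having independent coordinates.

**Proposition A.1.** *Under any policy, at any time, and for all $x$, $y$ and $\eta$:*

*(a) $|\Sigma_{xy}-\mathbf 1_{\{x=y\}}\lambda_x/m_x|\le C/(m_xm_y)$, and $\Sigma\succeq c\,\mathrm{diag}(1/m_x)$.*

*(b) $|\tilde\sigma_y(\Sigma,x)-\mathbf 1_{\{x=y\}}/\tau_x|\le C/(\tau_x\tau_y)$.*

*(c) $|\tau_x(\mu_x-\eta_x)-\xi_x(\eta)|\le CY(\eta)$. In particular, $|\mu_x-\eta_x|$ and $\Delta_x$ are at most $CY(\eta)$.*

*Proof.* Write $\Sigma^{-1}=\Lambda+E$, where $\Lambda=\mathrm{diag}(m_x/\lambda_x)$ and $E=(\Sigma^0)^{-1}-\mathrm{diag}(1/\lambda_x)$ is fixed. Then $\Sigma^{-1}\preceq C\Lambda$ and
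$$\Sigma=\Lambda^{-1}-\Lambda^{-1}(E-E\Sigma E)\Lambda^{-1}.$$
Since $0\preceq\Sigma\preceq\Sigma^0$, this gives (a). Part (b) follows because $\sqrt{\lambda_x+\Sigma_{xx}}=\sigma_x+O(1/m_x)$. For (c), substitute (a) into
$$\mu-\eta=\Sigma\Big[(\Sigma^0)^{-1}(\mu^0-\eta)+\sum_y e_y\,\xi_y(\eta)/\sigma_y\Big].\qquad\square$$

For $\delta,b\ge0$, let $G(\delta,b)=\mathbb E(bZ-\delta)^+$. This function decreases in $\delta$, is convex and strictly increasing in $b$, and vanishes at $b=0$. For $b>0$ it equals $bf(\delta/b)$, where $f(z)=\int_0^\infty y\varphi(z+y)\,dy$. This integral shows that
$$f(z+u)\le f(z)e^{-u^2/2}\qquad(z,u\ge0).\tag{A.1}$$

KG factors can be exponentially small, so an additive approximation would not determine their order. Proposition A.2 uses convexity instead.

**Proposition A.2.** *There is a constant $A$ such that, whenever KG measures $x$ and $\tau_x>A$,*
$$G\Big(\Delta_x,\frac1{\tau_x-A}\Big)\ge G\Big(\Delta_y,\frac1{\tau_y+A}\Big)\quad\text{for every }y.$$

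*Proof.* The function $\Psi$ is convex and even, and $\Psi(be_y)=G(\Delta_y,b)$. If $a$ is the leader, then
$$\max_{y\ne a}G(\Delta_y,|u_y-u_a|)\le\Psi(u)\le\sum_{y\ne a}G(\Delta_y,|u_y-u_a|).\tag{A.2}$$
Let $\nu=\Psi(\tilde\sigma(\Sigma,x))$ be the largest KG factor. For $y\ne a$, Proposition A.1(a) gives
$$(\Sigma_{yy}-\Sigma_{ay})+(\Sigma_{aa}-\Sigma_{ay})\ge c(1/\tau_y+1/\tau_a).$$
So one of the vectors $u=\tilde\sigma(\Sigma,y)$ and $u=\tilde\sigma(\Sigma,a)$ has $|u_y-u_a|\ge c_1(1/\tau_y+1/\tau_a)$, for a constant $c_1>0$. The first inequality in (A.2) yields
$$G\big(\Delta_y,c_1(1/\tau_y+1/\tau_a)\big)\le\nu.$$
Since $G(\delta,b/M)\le G(\delta,b)/M$, the second inequality shows that $\Psi(u)\le\nu$ whenever $|u_y|\le c_1/(M\tau_y)$ for all $y$.

By Proposition A.1(b), for a large constant $A$ we can therefore write, for every $y$,
$$\tilde\sigma(\Sigma,y)=(e_y+Ar^y)/\tau_y\qquad\text{with }\Psi(\pm r^y)\le\nu.$$
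Apply $\Psi$ to the convex combinations
$$\frac{e_y}{\tau_y+A}=\frac{\tau_y}{\tau_y+A}\tilde\sigma(\Sigma,y)+\frac A{\tau_y+A}(-r^y),\qquad \tilde\sigma(\Sigma,x)=\Big(1-\frac A{\tau_x}\Big)\frac{e_x}{\tau_x-A}+\frac A{\tau_x}r^x .$$
The first gives $G(\Delta_y,1/(\tau_y+A))\le\nu$. The second gives $\nu\le G(\Delta_x,1/(\tau_x-A))$. $\square$

For $\beta\in\{3/4,1\}$, call a policy *$\beta$-regular* if its choice $x=x^n$ always satisfies
$$\tau_x^\beta\Delta_x\le\tau_y^\beta\Delta_y+C\big(\max_l\Delta_l+\log(n+2)\big)\quad\text{for all }y,\tag{R1}$$
$$\tau_x\le\tau_y+C\quad\text{when $y$ is the leader or the runner-up}.\tag{R2}$$

**Corollary A.3.** *KG is $1$-regular, and $\pi^\circ$ is $3/4$-regular.*

*Proof.* Consider KG first. If $\Delta_y\le\Delta_x$ and $\tau_x>\tau_y+2A$, monotonicity of $G$ contradicts Proposition A.2. This proves (R2). Property (R1) is immediate if $\tau_x\le A+1$. Otherwise put $u=(\tau_x-A)\Delta_x-(\tau_y+A)\Delta_y$. If $u>0$, then Proposition A.2 and (A.1) give $e^{u^2/2}\le\tau_y+A\le C(n+1)$. Hence $u\le C\log(n+2)$, which proves (R1).

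For $\pi^\circ$, Proposition A.1(a) gives $\sigma_x/\Sigma_{xx}=\tau_x+O(1)$, and (R1) follows. If $\Delta_y\le\Delta_x$, the definition of $\pi^\circ$ forces $\sigma_x/\Sigma_{xx}\le\sigma_y/\Sigma_{yy}$, and (R2) follows. $\square$

The estimates below use the two policies only through (R1) and (R2).

### A.3. Bounds uniform in the true values

We need estimates that remain valid however close together the true values are. For fixed $N$ and $\theta$, put $u_x=\tau_x/N$ and $\gamma_x=\sqrt N(\max_y\theta_y-\theta_x)$, and define
$$X_N=\max_{n\le N}\max_x\ \sqrt N\,|\mu_x^n-\theta_x|\,(u_x^n)^{2/3},\qquad Q_N=\max_x\frac1{u_x^N(1+\gamma_x)^{1/\beta}} .$$
The variable $X_N$ controls all estimation errors at once, a device also used by Qin et al. (2017). The variable $Q_N$ measures how badly any alternative has been neglected.

**Lemma A.4.** *Under a $\beta$-regular policy, for each integer $r\ge1$, the $r$th moments of $X_N$, $Q_N$ and $\sqrt N\mathcal L$ under $\mathbb P_\theta$ are bounded uniformly over $N\ge2$ and $|\theta|\le\log^2N$.*

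*Proof.* Constants in this proof may depend on $r$. Let $\zeta_x(k)=\sum_{l\le k}\varepsilon_{x,l}$. By Doob's inequality, $\max_{k\le2^l}|\zeta_x(k)|$ has $L^r$ norm at most $C2^{l/2}$. Summing over dyadic blocks gives
$$\Big\|\max_{k\le N}\frac{|\zeta_x(k)|}{N^{1/6}(k+1)^{1/3}}\Big\|_r+\Big\|\sup_k\frac{|\zeta_x(k)|}{k+1}\Big\|_r\le C.\tag{A.3}$$
Since $\xi_x(\theta)=\zeta_x(n_x)$, Proposition A.1(c) proves the claim for $X_N$.

We always have $Q_N\le CN$, so in treating $Q_N$ we may take $N$ large. For $q=1,\dots,r$, define
$$z_q=\frac{qN}{2r\sum_x\sigma_x},\qquad k_{y,q}=\lfloor\sigma_yz_q\rfloor,\qquad D_q=\min_{y\ne l}\big|z_q(\theta_y-\theta_l)+\zeta_y(k_{y,q})-\zeta_l(k_{l,q})\big| .$$
Condition on the noise variables entering $D_1,\dots,D_{q-1}$. Each expression inside the absolute value is then normal with variance at least $cN$. Thus, for $1\le w\le N^{1/10}$, the event
$$\max_qD_q\ge\sqrt N/w,\qquad \max_{x,\;k\le N}|\varepsilon_{x,k}|\le\log^2N$$
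has probability at least $1-Cw^{-r}$. Work on this event, where $Y^n(\theta)\le C\log^2N$ for all $n\le N$, and choose $q$ with $D_q\ge\sqrt N/w$.

Consider the first time that the policy chooses an alternative $x$ with $\tau_x\ge z_q$. This time is less than $N$, because $\sum_x\sigma_x\tau_x^N=N+M$. At this time every $\tau_y$ is at most $z_q+C$. By (R2), the leader $a$ and the runner-up both have $\tau_y\ge z_q-C$, and hence $n_y=k_{y,q}+O(1)$. Proposition A.1(c) now gives
$$z_q\Delta_x\ge z_q\Delta_a\ge D_q-C\log^2N .$$
So $\tau_x^\beta\Delta_x\ge cN^{\beta-1/2}/w$. This dominates the $O(\log^2N)$ error in (R1), and consequently
$$u_y^\beta\sqrt N\Delta_y\ge c/w\quad\text{for every }y.$$
For $y\ne a$ we have $u_y\le2u_a$, so $\sqrt N\Delta_y\le\gamma_y+3X_Nu_y^{-2/3}$. It follows that either $u_y^\beta\gamma_y\ge c/w$ or $X_Nu_y^{\beta-2/3}\ge c/w$. Also $u_a\ge c$. Counts never decrease and $\beta-2/3\ge1/12$, so
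$$Q_N\le Cw^{12}(1+X_N)^{12}.$$
For $w>N^{1/10}$ this inequality holds surely. It therefore fails with probability at most $Cw^{-r}$ for every $w\ge1$. Since $r$ is arbitrary, all moments of $Q_N/(1+X_N)^{12}$ are bounded, and so are those of $Q_N$.

Finally, compare $J$ with a truly best alternative at time $N$. Since $J$ is the leader,
$$\gamma_J\le2X_NQ_N^{2/3}(1+\gamma_J)^{2/(3\beta)}\le2X_NQ_N^{2/3}(1+\gamma_J)^{8/9}.$$
Hence $\sqrt N\mathcal L=\gamma_J\le(1+2X_NQ_N^{2/3})^9$. $\square$

Lemma A.4 loses no logarithmic factor. Such a loss would hide the term we wish to compute.

### A.4. Measurement near a tie

Fix $i<j$ and $\eta\in\Theta_{ij}$, and define
$$\rho=\sigma_i+\sigma_j,\qquad v=\frac{\sigma_ie_i-\sigma_je_j}\rho,\qquad g_k=\eta_i-\eta_k,\qquad g=\min_{k\ne i,j}g_k .$$
We consider true values $\theta=\eta+tv$, so that $\theta_i-\theta_j=t$. The map $(\eta,t)\mapsto\theta$ has unit Jacobian, and $i$ and $j$ are the best two alternatives when $|t|<g$. Because $p$ is a normal density,
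$$|p(\eta+tv)-p(\eta)|\le|t|\,\bar p(\eta)\quad\text{for }|t|\le1,\qquad\text{where }\bar p(\eta)=Ce^{-c|\eta|^2}.\tag{A.4}$$
Along $v$, measurements of $i$ and $j$ are equally informative. This property underlies the minimax optimality of Neyman allocation for two alternatives (Adusumilli 2022).

Extend the policy beyond time $N$ by always measuring $i$. List the measurements of $i$ and $j$ in time order, recording $(\hat y-\eta_i)/\sigma_i$ for $i$ and $-(\hat y-\eta_j)/\sigma_j$ for $j$. Let $W_\ell$ be the sum of the first $\ell$ records, and put $W^*_\ell=\max_{l\le\ell}|W_l|$. Let $\mathcal G_\ell$ be the full history just before record $\ell+1$ is observed. Under $\mathbb P_{\eta+tv}$, the increment $W_{\ell+1}-W_\ell$ is $\mathcal N(t/\rho,1)$ and independent of $\mathcal G_\ell$.

Let $T^n=n_i+n_j$ be the number of records at time $n$, so that $W_{T^n}=\xi_i^n(\eta)-\xi_j^n(\eta)$. Then $T:=T^N$ is a $(\mathcal G_\ell)$-stopping time, and $\mathcal F^N\subseteq\mathcal G_N$. On $\mathcal G_\ell$,
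$$\frac{d\mathbb P_{\eta+tv}}{d\mathbb P_\eta}=\exp\Big(\frac{tW_\ell}\rho-\frac{t^2\ell}{2\rho^2}\Big).\tag{A.5}$$
The same formula holds on $\mathcal F^N$ with $\ell=T$.

These facts give a lower bound for all policies.

**Proposition A.5.** *Every policy satisfies $R^\pi(N)\ge K_1/N-CN^{-3/2}$.*

*Proof.* By (A.5) and the Neyman–Pearson lemma on $\mathcal G_N$, for $t>0$,
$$\mathbb P_{\eta+tv}\{J\ne i\}+\mathbb P_{\eta-tv}\{J=i\}\ge2\Phi(-t\sqrt N/\rho).$$
When $t<g$, either error costs at least $t$. The regions $\{\eta+tv:|t|<g\}$ are disjoint for different pairs. Hence
$$R^\pi(N)\ge\sum_{i<j}\int_{\Theta_{ij}}\int_0^{g\wedge1}2t\,\Phi(-t\sqrt N/\rho)\,\big(p(\eta)-t\bar p(\eta)\big)\,dt\,d\eta .$$
The part containing $\bar p$ is $O(N^{-3/2})$. The integral of $2t\Phi(-t\sqrt N/\rho)$ over $(0,\infty)$ is $\rho^2/(2N)$. Its tail beyond $g\wedge1$ is at most $CN^{-1}e^{-cN(g\wedge1)^2}$, which integrates against $p(\eta)\,d\eta$ to $O(N^{-3/2})$. $\square$

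Next we count the measurements that a regular policy spends outside $\{i,j\}$. Put
$$\gamma=\sqrt N g,\qquad t_0=\frac{\gamma^{0.01}}{\sqrt N},\qquad \Omega_{ij}=\{\eta\in\Theta_{ij}:|\eta|\le\log N,\ \gamma\ge\gamma_0\},\qquad \kappa=\mathbf 1_{\{\beta=1\}}\sum_{k\ne i,j}\frac{\sigma_k}{g_k},$$
where $\gamma_0$ is a large constant. On $\Omega_{ij}$ we have $\gamma\le2\sqrt N\log N$. Taking $\gamma_0$ large therefore forces $N$ to be large, and ensures that
$$t_0\le\min\Big(\frac g2,\frac1{\log N}\Big),\qquad \log N\le\sqrt N\gamma^{-1/2},\qquad N\gamma^{-5/4}\ge N^{1/3},\qquad \kappa\le\frac{C\sqrt N}\gamma\le\sqrt N.\tag{A.6}$$

**Lemma A.6.** *Consider a $\beta$-regular policy, and take $\gamma_0$ and $C$ sufficiently large. For $\eta\in\Omega_{ij}$, let $\Gamma\in\mathcal F^N$ be the event that*
$$T\ge N/2,\qquad |T+\kappa W_T^*-N|<N\gamma^{-9/8},$$
$$Y^N(\eta)\le C\log N,\qquad |\tau_i^N(\mu_i^N-\mu_j^N)-W_T|\le CY^N(\eta).$$
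*Then $\mathbb P_{\eta+tv}(\Gamma)\ge1-C\gamma^{-3}$ for all $|t|\le t_0$.*

*Proof.* The constants in this proof do not depend on $\gamma_0$, which is chosen last. Put $\theta=\eta+tv$, $w=\gamma^{0.01}$ and $N'=\lceil N\gamma^{-5/4}\rceil$. By (A.6), Lemma A.4 applies at both horizons $N$ and $N'$. So with probability at least $1-C\gamma^{-3}$,
$$X_N\le w,\qquad Q_{N'}\le w,\qquad\max_{x,\;k\le N}|\varepsilon_{x,k}|\le\log N .$$
We show that these inequalities imply $\Gamma$.

Up to time $N$, the quantity $Y(\eta)$, the increments of $W$, and the error term in (R1) are all $O(\log N)$. Write $d_x=\mu_x-\eta_x$. The bound on $X_N$ and Proposition A.1(c) give
$$\sqrt N|d_x|\le Cwu_x^{-2/3},\qquad |W_{T^n}|\le Cw\sqrt N\max(u_i^n,u_j^n)^{1/3}+C\log N.\tag{A.7}$$
In particular, $W_T^*\le Cw\sqrt N$. Since $\sqrt{N'}|t|\le C$, the bound on $Q_{N'}$ gives $\tau_i,\tau_j\ge cN'/w$ from time $N'$ onward. As $w^{5/3}\gamma^{5/6}=\gamma^{0.85}$, we obtain, for $N'\le n\le N$,
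$$|d_x|\le Cg\gamma^{-0.15}<g/2\qquad\text{if }x\in\{i,j\}\text{ or }\tau_x\ge N'.\tag{A.8}$$

*Step 1: balance between $i$ and $j$.* Let $\bar\tau=2N'(1+\max_x1/\sigma_x)$. Call a time $n<N$ *late* if the alternative $x$ chosen then has $\tau_x\ge\bar\tau$. At a late time, $n\ge N'$. By (R2), the leader and the runner-up then have $\tau_y\ge\tau_x-C\ge N'$. By (A.8), they must be $i$ and $j$ in some order.

Suppose that $\max(\tau_i,\tau_j)\ge2\bar\tau$ at some time $n\le N$. Whichever of $i,j$ has the larger $\tau$ was last measured at a late time, so (R2) gives $|\tau_i-\tau_j|\le C$. Together with Proposition A.1(c), this shows that at such a time
$$|\tau_i-\tau_j|\le C,\qquad \tau_y(\mu_i-\mu_j)=W_{T^n}+O(Y^n(\eta))\quad\text{for }y\in\{i,j\}.\tag{A.9}$$

*Step 2: upper bounds on the other counts.* Let $k\ne i,j$. We claim that
$$\tau_k^N\le\mathbf 1_{\{\beta=1\}}W_T^*/g_k+CN\gamma^{-1.14}.\tag{A.10}$$
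This is clear if $\tau_k^N\le4\bar\tau$. Otherwise consider the last time before $N$ at which $k$ is measured. Then $\tau_k\ge3\bar\tau$, so the time is late and (A.9) applies. By (A.8), $\Delta_k=g_k(1+O(\gamma^{-0.15}))$.

If $\beta=1$, then (R1) with $y=i$ gives $\tau_k\Delta_k\le W_T^*+C\log N$. This yields (A.10), using $W_T^*\le Cw\sqrt N$, $1/g_k\le\sqrt N/\gamma$ and (A.6).

If $\beta=3/4$, then $\Delta_i=|d_i-d_j|$, (A.7) and (A.9) give $\tau_i^{3/4}\Delta_i\le CwN^{1/4}$. By (R1), $\tau_k\le CN(w/\gamma)^{4/3}=CN\gamma^{-1.32}$, which again yields (A.10).

In both cases $u_k^N\le C\gamma^{-0.99}$. Hence $T\ge N/2$, and (A.9) holds at time $N$.

*Step 3: lower bounds when $\beta=1$.* We claim that, for $k\ne i,j$,
$$\tau_k^N\ge W_T^*/g_k-CN\gamma^{-1.14}.\tag{A.11}$$
This is clear if $W_T^*\le\sqrt N\gamma^{-0.14}$. Otherwise let $n<N$ be the time of the measurement, of some $x\in\{i,j\}$, that first brings $|W|$ to $W_T^*$. Then $|W_{T^n}|\ge W_T^*-C\log N$.

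If $\max(\tau_i,\tau_j)<2\bar\tau$ at this time, then (A.6) and (A.7) give $|W_{T^n}|\le C\sqrt N\gamma^{-0.4}$, a contradiction. So (A.9) applies and $n$ is late. By (R1) and (A.8),
$$W_T^*-C\log N\le\tau_k\Delta_k\le\tau_kg_k(1+C\gamma^{-0.15})+\tau_k|d_k| .$$
By (A.7) and Step 2, $\tau_k|d_k|\le Cw\sqrt Nu_k^{1/3}\le C\sqrt N\gamma^{-0.32}$. This proves (A.11).

Since $N-T=\sum_{k\ne i,j}(\sigma_k\tau_k^N-1)$, the two claims give $|T+\kappa W_T^*-N|\le CN\gamma^{-1.14}$ for both values of $\beta$. This is less than $N\gamma^{-9/8}$ when $\gamma_0$ is large. $\square$

Lemma A.6 says that KG gives an inferior alternative $k$ about $\sigma_kW_T^*/g_k$ measurements. The comparison of $i$ with $j$ thus ends early, at a time that depends on the path of $W$. To evaluate the cost, define
$$h(z,\ell)=\int_0^\infty u\,e^{-u|z|-u^2\ell/2}\,du\le\frac1\ell .$$

**Lemma A.7.** *Under $\mathbb P_\eta$, the process $h(W_\ell,\ell)$, $\ell\ge1$, is a $(\mathcal G_\ell)$-supermartingale. Moreover, let $N$ be large, $0\le\kappa\le\sqrt N$ and $|N_1-N|\le N/4$. Let $T_1$ be the first integer $\ell\ge N/2$ with $\ell+\kappa W_\ell^*\ge N_1$. Then*
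$$\mathbb E_\eta\, h(W_{T_1},T_1)=\frac1{2N}+\frac{b_0\kappa}{2N^{3/2}}+O\Big(\frac{|N_1-N|+\kappa^2+\kappa\log N+1}{N^2}\Big).$$

*Proof.* Put $L(z,\ell)=\int_{\mathbb R}e^{uz-u^2\ell/2}du=\sqrt{2\pi/\ell}\,e^{z^2/(2\ell)}$ and $b_\ell=(\ell(\ell+1))^{-1/2}$. Then
$$h(z,\ell)=\frac12\int_{\mathbb R}|u|e^{uz-u^2\ell/2}du-\frac12L(z,\ell)\frac{|z|}\ell .$$
The first term is unchanged on replacing $(z,\ell)$ by $(z+Z,\ell+1)$ and taking expectations. For the second, note that $y\mapsto\varphi(y)L(z+y,\ell+1)/L(z,\ell)$ is the $\mathcal N(z/\ell,1+1/\ell)$ density. Under this density, $(z+y)/(\ell+1)$ is $\mathcal N(z/\ell,b_\ell^2)$. Since $\mathbb E|m+bZ|-|m|=2G(|m|,b)$, we get
$$H(z,\ell):=h(z,\ell)-\mathbb E\,h(z+Z,\ell+1)=L(z,\ell)\,G(|z|/\ell,b_\ell)\ge0 .$$
This is the supermartingale property. As $T_1$ is bounded and $h\le1/\ell$, telescoping gives
$$\mathbb E_\eta\, h(W_{T_1},T_1)=\sum_{\ell\ge N/2}\mathbb E_\eta\big[H(W_\ell,\ell);\ \ell+\kappa W_\ell^*\ge N_1\big].$$

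We have $\int_0^\infty f=1/4$. Let $\Xi$ have density $2f(|\cdot|)$, and let $B$ be an independent standard Brownian bridge. The product of $H(z,\ell)$ and the density of $W_\ell$ is $G(|z|/\ell,b_\ell)/\ell$. This equals $1/(2\ell(\ell+1))$ times the density of $\ell b_\ell\Xi$. Conditioning on $W_\ell$ therefore gives
$$\mathbb E_\eta\, h(W_{T_1},T_1)=\sum_{\ell\ge N/2}\frac1{2\ell(\ell+1)}\,\mathbb P\Big\{\ell+\kappa\max_{l\le\ell}\big|\sqrt\ell B(l/\ell)+l\,b_\ell\Xi\big|\ge N_1\Big\}.\tag{A.12}$$

The probability in (A.12) is 1 for $\ell\ge N_1$. Let $B^*=\max_{[0,1]}|B|$. For $\ell<N_1$, the maximum in (A.12) is within $\log N$ of $\sqrt\ell B^*$, except with probability $O(1/N)$. Indeed, $lb_\ell\le1$, and Gaussian tail bounds apply both to $\Xi$ and to the oscillation of $\sqrt\ell B$ on each grid interval of length $1/\ell$.

For real $N_2$, let $\ell(N_2)$ be the first integer $\ell\ge N/2$ with $\ell+\kappa\sqrt\ell B^*\ge N_2$. Since $\sum_{\ell\ge m}1/(2\ell(\ell+1))=1/(2m)$, the sum (A.12) lies, up to $O(N^{-2})$, between the values of $\mathbb E[1/(2\ell(N_2))]$ at $N_2=N_1\pm\kappa\log N$.

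For either choice, $|N_2-N|\le N/3$. Put $y=\kappa B^*/\sqrt N$ and $\epsilon=(|N_2-N|+1)/N$. If $y<1/10$, then $\ell(N_2)/N$ is within $1/N$ of the root $x>1/2$ of $x+y\sqrt x=N_2/N$. Thus
$$N/\ell(N_2)=1+y+O(\epsilon+y^2).$$
If $y\ge1/10$, the same estimate holds because $N/\ell(N_2)\le2$.

It remains to take expectations. Kolmogorov's distribution (Doob 1949) is
$$\mathbb P\{B^*>z\}=2\sum_{m\ge1}(-1)^{m-1}e^{-2m^2z^2}\qquad(z>0).$$
It has a finite second moment, and its mean is $\sqrt{\pi/2}\sum_{m\ge1}(-1)^{m-1}/m=b_0$. $\square$

A bridge appears in Lemma A.7 because additional measurements matter only on paths where $i$ and $j$ are still nearly tied at the end.

### A.5. Exact suboptimality

Two more lemmas lead to the theorems. For the pair $i<j$, let $\chi=1$ if $\mu_i^N\ge\mu_j^N$ and $\chi=-1$ otherwise. For $\eta\in\Omega_{ij}$, define
$$I(\eta)=\int_{-t_0}^{t_0}|t|\ \mathbb P_{\eta+tv}\{\chi t<0\}\,dt .$$

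**Lemma A.8.** *Every $\beta$-regular policy satisfies*
$$R^\pi(N)=\sum_{i<j}\int_{\Omega_{ij}}I(\eta)\,p(\eta)\,d\eta+O(N^{-3/2}).$$

*Proof.* Let $\delta_2$ and $\delta_3$ be the distances from the largest coordinate of $\theta$ to the second and third largest. The sets $\mathcal A_{ij}=\{\eta+tv:\eta\in\Omega_{ij},\ |t|\le t_0\}$ are disjoint. The region $|\theta|>\log N$ contributes $O(N^{-2})$ to $R^\pi(N)$.

Suppose that $\theta$ has distinct coordinates, satisfies $|\theta|\le\log N$, and lies in no $\mathcal A_{ij}$. Write $\theta=\eta+tv$ using its best two alternatives. Then $\eta\in\Theta_{ij}$, $|\eta|\le\log N$, $|t|=\delta_2$ and $\delta_3\le g+\delta_2$. Also, either $\gamma<\gamma_0$ or $\gamma<(\sqrt N\delta_2)^{100}$. A positive loss is at least $\delta_2$, so $\mathcal L>0$ implies
$$1+\sqrt N\delta_3\le C(1+\sqrt N\mathcal L)^{100}.\tag{A.13}$$
If instead $\theta\in\mathcal A_{ij}$ and $J\notin\{i,j\}$, then $\mathcal L\ge\delta_3$, and (A.13) holds again.

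By Lemma A.4, the expected loss under $\mathbb P_\theta$ on the event (A.13) is at most $CN^{-1/2}(1+\sqrt N\delta_3)^{-3}$. The prior is nonsingular, so $\mathbb P\{\delta_3\le z\}\le Cz^2$. Both situations therefore contribute $O(N^{-3/2})$ in total.

On $\mathcal A_{ij}$ we have $|t|\mathbf 1_{\{\chi t<0\}}\le\mathcal L$, with equality when $J\in\{i,j\}$. This proves the formula with $p(\eta+tv)$ inside the $t$-integral in place of $p(\eta)$. By (A.4) and Lemma A.4, replacing it by $p(\eta)$ costs at most
$$C\int_{\mathbb R}t^2(1+\sqrt N|t|)^{-4}dt=O(N^{-3/2}).\qquad\square$$

Lemma A.8 reduces the problem to errors between the best two alternatives. Lemma A.9 evaluates their cost.

**Lemma A.9.** *Under a $\beta$-regular policy, uniformly over $\eta\in\Omega_{ij}$,*
$$I(\eta)=\frac{\rho^2}{2N}+\frac{\rho^2b_0\kappa}{2N^{3/2}}+O\Big(\frac{\gamma^{-9/8}}N+\frac{1+|\eta|}{N^{3/2}}\Big).$$

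*Proof.* By Lemma A.6, restricting the probability in $I(\eta)$ to $\Gamma$ changes the integral by at most $Ct_0^2\gamma^{-3}$. Apply (A.5) and substitute $t=-\chi\rho u$ to get
$$I(\eta)=\rho^2\,\mathbb E_\eta\Big[\int_0^{t_0/\rho}u\,e^{-\chi uW_T-u^2T/2}du;\ \Gamma\Big]+O(N^{-1}\gamma^{-2}).$$

On $\Gamma$, either $\chi W_T=|W_T|$ or $|W_T|\le CY^N(\eta)$. In the second case $u|W_T|\le C$ by (A.6), so replacing $\chi W_T$ by $|W_T|$ changes the integrand by at most $CY^N(\eta)u^2e^{-u^2N/4}$. By (A.3), $\mathbb E_\eta Y^N(\eta)\le C(1+|\eta|)$. The replacement therefore costs $O((1+|\eta|)N^{-3/2})$. After it, extending the integral to infinity costs at most $CN^{-1}\exp(-c\gamma^{0.02})$. Thus
$$I(\eta)=\rho^2\,\mathbb E_\eta[h(W_T,T);\Gamma]+O\big(N^{-1}\gamma^{-2}+(1+|\eta|)N^{-3/2}\big).$$

Let $T^\pm$ be the stopping times of Lemma A.7 with $N_1=N\pm N\gamma^{-9/8}$. Put $\tilde T=(T\vee T^-)\wedge T^+$, which is also a stopping time. The map $\ell\mapsto\ell+\kappa W_\ell^*$ is increasing, so $\tilde T=T$ on $\Gamma$. Since $h(W_{\tilde T},\tilde T)\le2/N$,
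$$\mathbb E_\eta[h(W_T,T);\Gamma]=\mathbb E_\eta\,h(W_{\tilde T},\tilde T)+O(N^{-1}\gamma^{-3}).$$
Optional stopping gives
$$\mathbb E_\eta\,h(W_{T^+},T^+)\le\mathbb E_\eta\,h(W_{\tilde T},\tilde T)\le\mathbb E_\eta\,h(W_{T^-},T^-).$$
Apply Lemma A.7 to both ends. By (A.6), its error term is $O(N^{-1}\gamma^{-9/8})$. $\square$

The remaining argument is an integration over $\eta$. For KG, the second term in Lemma A.9 is a sum of multiples of $1/g_k$, and integrating these from order $N^{-1/2}$ to order 1 produces the logarithm. The error $\gamma^{-9/8}$ is integrable at infinity and produces none. For $\pi^\circ$ the second term is absent, so that policy meets the bound of Proposition A.5.

*Proof of Theorems 1 and 2.* Use $(\eta_i,(g_k)_{k\ne i,j})$ as coordinates on $\Theta_{ij}$, and let $\epsilon=\gamma_0/\sqrt N$. Let $\psi_k(z)$, $z\ge0$, be the marginal density of $g_k$ under the measure $p(\eta)\,d\eta$ on $\Theta_{ij}$. Since $p$ is a nonsingular normal density, $\psi_k$ is Lipschitz and at most $Ce^{-cz^2}$. Also $\psi_k(0)=p_{ijk}$.

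The prior has Gaussian tails, so dropping the restriction $|\eta|\le\log N$ changes each integral below by $O(1/N)$. We have
$$\int_{\Omega_{ij}}p\,d\eta=p_{ij}+O(N^{-1/2}),\qquad \int_{\Omega_{ij}}\gamma^{-9/8}p\,d\eta\le C\int_\epsilon^\infty(\sqrt Nz)^{-9/8}dz=O(N^{-1/2}).$$
Requiring $g_l\ge\epsilon$ for the indices $l\ne i,j,k$ changes $\psi_k(z)$ by at most $C\epsilon e^{-cz^2}$. Hence
$$\int_{\Omega_{ij}}\frac{p}{g_k}\,d\eta=\int_\epsilon^\infty\frac{\psi_k(z)}z\,dz+O(1)=\frac12p_{ijk}\log N+O(1).$$
Lemmas A.8 and A.9 now give, for any $\beta$-regular policy,
$$R^\pi(N)=\frac{K_1}N+\mathbf 1_{\{\beta=1\}}K_2\frac{\log N}{N^{3/2}}+O(N^{-3/2}).\tag{A.14}$$
By Corollary A.3, this applies to $\pi^\circ$ with $\beta=3/4$. Combining it with Proposition A.5,
$$\frac{K_1}N-CN^{-3/2}\le U(s)-V^0(s;N)\le R^{\pi^\circ}(N)\le\frac{K_1}N+CN^{-3/2}.$$
This proves Theorem 2 and the first statement of Theorem 1. Subtracting that statement from (A.14) for KG, with $\beta=1$, proves the second. $\square$

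The gap can also be expressed as a number of additional measurements, which is the deficiency of Hodges and Lehmann (1970).

**Corollary A.10.** *The smallest budget $\tilde N$ with $V^{KG,0}(s;\tilde N)\ge V^0(s;N)$ satisfies*
$$\tilde N=N+\frac{K_2}{K_1}\sqrt N\log N+O(\sqrt N).$$

*Proof.* Fix $z\in\mathbb R$, and give KG the budget $\lceil N+(K_2/K_1)\sqrt N\log N+z\sqrt N\rceil$. By (A.14), for all large $N$ its opportunity cost is within $CN^{-3/2}$ of $K_1/N-zK_1N^{-3/2}$, where $C$ does not depend on $z$. By Theorem 1, this cost is below $U(s)-V^0(s;N)$ for large positive $z$, and above it for large negative $z$. Finally, the value of KG is nondecreasing in the budget, because $\max_x\mu_x^n$ is a submartingale. $\square$

## B. Discussion of Theorems 1 and 2

The constant $K_2$ identifies where KG loses value. It divides its effort correctly between the best two alternatives, but spends too much on a third whose value is close to theirs. Correlation enters $K_2$ only through the prior density of three-way ties. For three independent standard normal values and unit noise,
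$$K_1=\frac3{2\sqrt\pi},\qquad K_2=\sqrt{\frac3{8\pi}}\,\log2\approx0.239 .$$

A stationary policy that is optimal in every state when one measurement remains must be a KG policy. Every such policy therefore has the gap in Theorem 1. Theorem 2 shows that the logarithm can be removed while keeping stationarity, and without knowing $N$. In particular, $\pi^\circ$ has strictly higher value than KG for all sufficiently large $N$. We do not claim that it does so at small budgets, or that the bound in Theorem 2 is tight.

The convergence theorem of Frazier et al. (2009) also allows singular priors and noiseless measurements, which our results do not cover. Some restriction is necessary for a positive gap. If $\Sigma^0$ has rank one, for example, there is a single unknown scalar. Unless the choice of measurement is irrelevant, KG always takes one that is most precise for this scalar, and its gap is zero for every $N$. Our remainder constants depend on the prior and the noise variances, and we make no claim of uniformity near these degenerate cases.
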